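# The Effective Kernels of Alternating-Diffusion: A Sharp Threshold for Nearly Isometric Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alternating-diffusion turns the measurements of two sensors into an effective diffusion on the hidden variable that they share. This diffusion is often interpreted as the standard diffusion on the common variable alone. We determine how far this interpretation holds, for the Markov-normalized Gaussian kernel with infinitely many samples.

Fix a compact common space and a bandwidth. Suppose that the sensor-specific variable lies in $\mathbb R^p$ and is independent of the common variable, that the sensor stretches squared distances by factors between $1$ and $1+\eta$, and that $p\to\infty$. If $\eta p\to0$, the effective kernel converges to the standard one. If $\eta p=\tau$ and the sensors may take values in any metric space, the uniform limits are exactly the positive continuous Markov kernels within Hilbert projective distance $\kappa\tau$ of the standard one, where $\kappa=0.826\ldots$ is explicit. If $\eta p\to\infty$, *every* positive continuous Markov kernel is a limit, already for Euclidean sensors.

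For isometric sensors with a dependent sensor-specific variable, we find the sharp bound on the length of an effective step when $p\to\infty$ with $p$ times the bandwidth fixed. The upper bounds rest on a sharp form of Stone's lemma for the Gaussian kernel on $\mathbb R^N$, with constant $(4/3)^{N/2}$.

Keywords: *Common Variable, Alternating-Diffusion, Hilbert Metric, Stone's Lemma.*

## 1 Introduction

Two sensors that observe one phenomenon record a common variable together with variables specific to each sensor. Lederman and Talmon [1] proposed to isolate the common variable by applying the diffusion operators [2] of the sensors in turn. They proved that this procedure is governed by *effective kernels* on the common variable. Their theorem allows arbitrary bilipschitz sensors and sensor-specific variables of any dimension. They interpret it as saying that the method behaves like a standard diffusion method in an experiment without sensor-specific variables.

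The effective kernels, however, are averages over the sensor-specific variables, and [1] does not compare them with the standard kernel. The closest result is due to Talmon and Wu [3, Remark 2.1], who observed that the two coincide for the Gaussian kernel when the sensor is an exact isometry and the sensor-specific variable is independent of the common one. Later studies treat landmark approximations [4] and high dimensional additive noise (e.g. [5, 6]). To our knowledge, none determines which effective kernels can occur.

For a single sensor, Landa, Coifman and Kluger [7] showed that noise of varying magnitude multiplies the Gaussian affinities by a diagonal scaling, which doubly stochastic normalization removes. Our constructions use a related effect, the *hubs* of high dimensional data [8], to produce arbitrary kernels.

Our upper bounds use an inequality of the type introduced by Stone [9]. For the Gaussian kernel, a covering argument gives a finite constant [10]. For the indicator of a ball, the best constant is a kissing-type number [11]. The exact Gaussian constant appears to be new.

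The main contribution of this paper is to show that, for an independent sensor-specific variable and a fixed bandwidth, the interpretation in [1] is controlled by the product of the distortion $\eta$ and the dimension $p$.

- Theorem 5 bounds the deviation from the standard kernel for every $p$ and every compactly supported distribution.
- Theorem 6 identifies all uniform limits when $\eta p=\tau$, for sensors with values in metric spaces. It shows that the constant in Theorem 5 is optimal.
- Theorem 8 shows that when $\eta p\to\infty$, Euclidean sensors approximate every positive continuous Markov kernel. The two-step alternating-diffusion distance can then measure a sensor-specific variable *instead of* the common one, even if the other sensor is perfect (Corollary 9).

Theorem 10 treats the other way of leaving the setting of [3, Remark 2.1], namely exact isometries without independence. The identities proved in [1] hold in all our examples. The results show how much geometry can be inferred from them.

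The rest of Section 1 states the problem and gives a small example. Section 2 collects definitions and two elementary estimates. Section 3 constructs the sensors, and Section 4 contains the theorems and their proofs. Section 5 examines other normalizations and small bandwidths, and Section 6 concludes.

### 1.1 Problem formulation

The common variable $X$ has a fixed law $\pi_x$, whose support is a compact set $\mathcal X\subset\mathbb R^\ell$ of diameter $\Delta$. A *sensor of dimension $p$ and distortion $\eta$* consists of a random variable $Y$ in a compact set $\mathcal Y\subset\mathbb R^p$, jointly distributed with $X$, and a map $g$ from $\mathcal X\times\mathcal Y$ to a metric space $\mathcal S$ such that

$$|a-a'|^2\le d_{\mathcal S}(g(a),g(a'))^2\le(1+\eta)\,|a-a'|^2 \tag{1}$$

for all $a=(x,y)$ and $a'=(x',y')$. Here $|\cdot|$ is the Euclidean norm. The laws need not have Lebesgue densities.

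The sensor is *independent* if $Y$ is independent of $X$, *Euclidean* if $\mathcal S$ is a Euclidean space, and *isometric* if $\eta=0$. Each effective kernel involves only one sensor, so we study one sensor at a time. We ask which effective kernels are compatible with given $p$ and $\eta$.

### 1.2 Illustrative toy problem

Let $X$ be uniform on the unit circle. Let $Y$ be independent of $X$ and uniform on the sphere of radius $R$ in $\mathbb R^p$, where $R^2=2p/\tau$. Consider the Euclidean sensor

$$g(x,y)=\Big(\sqrt{1+R^{-2}}\;y,\ \ R^{-1}x\otimes y\Big). \tag{2}$$

Expanding the squares gives

$$|g(a)-g(a')|^2=|x-x'|^2+\Big(1+\frac{1+\langle x,x'\rangle}{R^2}\Big)|y-y'|^2 . \tag{3}$$

For each fixed $y$ the sensor reproduces the circle exactly, and its overall distortion is $\tau/p$.

Nevertheless, a diffusion step moves $y$ by a squared distance of order $p$, so the correction in (3) is as large as $|x-x'|^2$. It cancels most of that term when $\tau$ is large. Proposition 11 shows that the effective kernel tends to the constant kernel as $p\to\infty$ and then $\tau\to\infty$. One step then erases the common variable.

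## 2 Preliminaries

### 2.1 Notation

As in [1], $\mathbb E_x$, $\mathbb E_{y|x}$ and $\mathbb E_a$ denote integration against the law of $X$, of $Y$ given $X=x$, and of $(X,Y)$. The first argument of a kernel is the starting point, so our kernels are the transposes of those in [1]. Kernels on $\mathcal X$ are composed by $(QQ')(x,x'')=\mathbb E_{x'}(Q(x,x')Q'(x',x''))$.

Let $\mathcal K$ be the set of continuous, strictly positive functions $Q$ on $\mathcal X\times\mathcal X$ with $\mathbb E_{x'}Q(x,x')=1$ for all $x$. We define

$$\kappa=\min_{1/2<t<1}\frac{-\log(1-t^2)}{2(2t-1)}=0.826\ldots, \tag{4}$$

and put $\lambda_*=2t_*-1=0.48\ldots$, where $t_*$ attains the minimum.

### 2.2 Diffusion geometry

Let $\epsilon>0$ be the bandwidth. It is fixed except in Theorem 10 and Proposition 12. The *standard kernel* of the common variable is

$$K^{(0)}(x,x')=\frac{w(x,x')}{\mathbb E_{x''}w(x,x'')},\qquad w(x,x')=e^{-|x-x'|^2/\epsilon}. \tag{5}$$

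The observable kernel of a sensor is

$$K(a,a')=\frac{W(a,a')}{\omega(a)},\qquad W(a,a')=e^{-d_{\mathcal S}(g(a),g(a'))^2/\epsilon},\qquad \omega(a)=\mathbb E_{a'}W(a,a'). \tag{6}$$

Write $A_y(x,x')=\mathbb E_{y'|x'}W((x,y),(x',y'))$. The hidden *effective kernel* of [1, Eq. (55)] is

$$K^{(e)}(x,x')=\mathbb E_{y|x}\,k_y(x,x'),\qquad k_y(x,x')=\frac{A_y(x,x')}{\mathbb E_{x''}A_y(x,x'')}. \tag{7}$$

For an independent sensor, $k_y$ and $K^{(e)}$ belong to $\mathcal K$.

When we discuss distances, we take Sensor 2 to be *perfect*: it outputs $X$ itself and has kernel $K^{(0)}$. Integrating out $y'$ after each step of Sensor 1, the function propagated from $(x,y)$ through $2m$ alternating steps is

$$\big(k_yK^{(0)}(K^{(e)}K^{(0)})^{m-1}\big)(x,\cdot). \tag{8}$$

The alternating-diffusion distance $d_{2m}$ of [1, Eq. (40)] is the $L^2(\pi_x)$ distance between two such functions. For $Q\in\mathcal K$ we put

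$$d^Q_{2m}(x,\tilde x)=\big\|(QK^{(0)})^m(x,\cdot)-(QK^{(0)})^m(\tilde x,\cdot)\big\|_{L^2(\pi_x)} .$$

The choice $Q=K^{(0)}$ gives the single-sensor diffusion distance, denoted by $d^{(0)}_{2m}$.

### 2.3 Two elementary estimates

We compare $Q\in\mathcal K$ with $K^{(0)}$ row by row, in total variation and in Hilbert's projective metric [12]:

$$\mathrm{TV}_x(Q)=\tfrac12\,\mathbb E_{x'}|Q(x,x')-K^{(0)}(x,x')|,\qquad H(Q)=\max_{x,x',x''}\log\frac{Q(x,x')\,K^{(0)}(x,x'')}{Q(x,x'')\,K^{(0)}(x,x')}.$$

The following relation between these two notions of distance is known (see [13]).

**Lemma 1.** *Let $q>0$ have mean one under a probability measure, and suppose that $\sup q\le e^h\inf q$. Then $e^{-h}\le q\le e^h$ and $\frac12\mathbb E|q-1|\le\tanh(h/4)$.*

*Proof.* Put $l=\inf q$ and $T=e^h$; we may assume $T>1$. Both $q$ and $1$ lie in $[l,lT]$, which gives the first claim. Bounding $(q-1)_+$ by its chord on this interval gives

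$$\tfrac12\mathbb E|q-1|=\mathbb E(q-1)_+\le\frac{T+1-lT-1/l}{T-1}\le\frac{(\sqrt T-1)^2}{T-1}=\tanh\frac h4 .\qquad\square$$

For $\rho>0$, define

$$J(\rho)=\min_{|t|<1}\Big(-\tfrac12\log(1-t^2)-\rho(2t-1)\Big). \tag{9}$$

**Lemma 2** (The weight of a sphere)**.** *Let $p\ge4$, and let $\sigma$ be the uniform law on the sphere $\Sigma\subset\mathbb R^p$ of radius $R$ about the origin, where $R^2=\rho(p-3)\epsilon$. For $y\in\Sigma$,*

$$\Omega:=\int e^{-|y-y'|^2/\epsilon}\,d\sigma(y')\le\sqrt p\;e^{-(p-3)J(\rho)}\,e^{-R^2/\epsilon}. \tag{10}$$

*Moreover, $J(\rho)>0$ for $0<\rho<\kappa$, and $J(1/3)=\frac12\log\frac43$.*

*Proof.* The cosine $t=\langle y,y'\rangle/R^2$ has density $c_p(1-t^2)^{(p-3)/2}$ on $(-1,1)$, where

$$c_p=\frac{\Gamma(p/2)}{\sqrt\pi\,\Gamma((p-1)/2)}\le\sqrt{\frac p{2\pi}}.$$

Since $|y-y'|^2=2R^2(1-t)$,

$$e^{R^2/\epsilon}\,\Omega=c_p\int_{-1}^1e^{(p-3)\left(\rho(2t-1)+\frac12\log(1-t^2)\right)}dt\le2c_p\,e^{-(p-3)J(\rho)}.$$

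The function in (9) is convex and tends to infinity at $\pm1$. It is positive for $t\le1/2$, and by (4) it is positive for $t>1/2$ when $\rho<\kappa$. For $\rho=1/3$, its derivative vanishes at $t=1/2$. $\square$

## 3 Construction

### 3.1 Description of the sensors

Both sensors below are independent, and in both $p$ is large and $\theta=1/p$.

**Construction 1** (One hub). The input is a Lipschitz function $\psi\ge0$ on $\mathcal X\times\mathcal X$, not necessarily symmetric, and a number $\rho\in(0,\kappa)$.

1. Take $\Sigma$ as in Lemma 2. Let $Y=0$ with probability $\theta$, and let $Y$ be uniform on $\Sigma$ otherwise.
2. Let $\mathcal S=\mathcal X\times(\Sigma\cup\{0\})$, and let $g$ be the identity.
3. Within $\mathcal X\times\Sigma$ and within $\mathcal X\times\{0\}$, use the Euclidean distance. Between these two pieces, set

$$d_{\mathcal S}\big((x,y),(x',0)\big)^2=|x-x'|^2+R^2+\epsilon\,\psi(x,x'),\qquad y\in\Sigma. \tag{11}$$

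**Construction 2** (Several hubs). The input consists of polynomials $\alpha_1,\dots,\alpha_M$ and $\beta_1,\dots,\beta_M$ that are nonpositive on $\mathcal X$.

1. Write $\mathbb R^p=\mathbb R^{p-M}\oplus\mathbb R^M$. Let $\Sigma$ be the sphere in the first summand with $R^2=(p-M-3)\epsilon/3$. Let $e_1,\dots,e_M$ be the standard basis of the second summand, and put $y_j=\frac R2e_j$.
2. Let $Y=y_j$ with probability $\theta/M$ for each $j$, and let $Y$ be uniform on $\Sigma$ otherwise.
3. Define $g$, with values in $\mathbb R^{\ell+p}$, by

$$g(x,y)=\Big(x,\ y+\frac\epsilon R\sum_i\alpha_i(x)e_i\Big)\quad(y\in\Sigma),\qquad g(x,y_j)=\Big(x,\ y_j-\frac\epsilon R\beta_j(x)e_j\Big). \tag{12}$$

### 3.2 Intuitive interpretation

By Lemma 2, a point on the sphere assigns much more weight to a rare hub than to the entire sphere. Almost every step therefore ends at a hub. In Construction 1 such a step can have squared length close to $\kappa p\epsilon$. Changing this length by a relative amount $\eta$ changes the logarithm of its weight by nearly $\kappa\eta p$.

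The transition from $x$ to $x'$ uses the pair $(x,y),(x',0)$, while the reverse transition uses $(x',y),(x,0)$. The two can be prescribed separately, although the metric is symmetric.

A diffusion using Sensor 1 alone would reach the hub and stay there for a long time. In alternating-diffusion, the step of Sensor 2 resamples $Y$ and returns the walk to the sphere, so the prescribed transition occurs in every round.

## 4 Analysis

### 4.1 A sharp inequality for the Gaussian kernel

For $0\le\lambda<1$, let $B(\lambda)=2/\sqrt{(1-\lambda)(3+\lambda)}$.

**Theorem 3.** *Let $\mu$ be a probability measure on $\mathbb R^N$, and let $\omega_\mu(s)=\int e^{-|s-u|^2/\epsilon}d\mu(u)$. For all $s'\in\mathbb R^N$ and $\lambda_1,\dots,\lambda_N\in[0,1)$,*

$$\int\frac{\exp\big(-\sum_i(1-\lambda_i)(s_i-s_i')^2/\epsilon\big)}{\omega_\mu(s)}\,d\mu(s)\le\prod_{i=1}^NB(\lambda_i). \tag{13}$$

*Equality holds for a suitable Gaussian measure centered at $s'$.*

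*Proof.* We use the Cauchy–Schwarz argument of the Schur test. By translation and scaling, assume $s'=0$ and $\epsilon=1$. The function $\phi(s)=(4/\pi)^{N/4}e^{-2|s|^2}$ satisfies $(\phi*\phi)(s)=e^{-|s|^2}$. Put $F=\phi*\mu>0$, so that $\omega_\mu=\phi*F$. For any nonnegative $f\in L^2(\mathbb R^N)$,

$$(\phi*f)^2\le(\phi*F)\cdot\big(\phi*(f^2/F)\big).$$

Dividing by $\omega_\mu$, integrating against $\mu$, and using Tonelli's theorem, we obtain

$$\int\frac{(\phi*f)^2}{\omega_\mu}\,d\mu\le\int\frac{f^2}{F}\,(\phi*\mu)\,du=\int f^2\,du. \tag{14}$$

Choose $f(u)=\exp(-\sum_ib_iu_i^2)$, with $b_i=2(1-\lambda_i)/(3+\lambda_i)$. Then

$$(\phi*f)^2(s)=\prod_i\frac{2\sqrt\pi}{2+b_i}\,e^{-(1-\lambda_i)s_i^2},\qquad\int f^2\,du=\prod_i\sqrt{\frac{\pi}{2b_i}} .$$

Since $(2+b_i)/(2\sqrt{2b_i})=B(\lambda_i)$, inequality (14) is (13).

Equality holds when $F$ is proportional to $f$. This occurs for the centered Gaussian measure with independent coordinates of variances $1/(2b_i)-1/4>0$. $\square$

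In particular, for any finite set in $\mathbb R^N$, every column of the row-normalized Gaussian affinity matrix, with its diagonal retained, sums to at most $B(0)^N=(4/3)^{N/2}$. Maximizing the left side of (13) is a weighted version of the maximum diversity problem of Leinster and Meckes [14], whose work suggested the form of the extremizer.

**Corollary 4.** *Let $S$ have law $\mu$, and, given $S=s$, let $S'$ have law $e^{-|s-s'|^2/\epsilon}d\mu(s')/\omega_\mu(s)$. Then*

$$\mathbb E\exp\Big(\sum_i\lambda_i(S_i-S_i')^2/\epsilon\Big)\le\prod_iB(\lambda_i),\qquad\mathbb E\,e^{\lambda_*|S-S'|^2/\epsilon}\le e^{\lambda_*\kappa N}. \tag{15}$$

*Proof.* For the first inequality, integrate (13) against $d\mu(s')$. Since $B(2t-1)=(1-t^2)^{-1/2}$, we have $B(\lambda_*)=e^{\lambda_*\kappa}$, which gives the second. $\square$

### 4.2 The upper bound for independent sensors

**Theorem 5.** *Consider an independent sensor of dimension $p$ and distortion $\eta$, and put*

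$$\Lambda=\eta\,(\kappa p+\Delta^2/\epsilon).$$

*Then $\mathrm{TV}_x(K^{(e)})\le\tanh(\Lambda/4)$ for every $x$. If $\eta\le\lambda_*$, then also*

$$e^{-\Lambda}K^{(0)}(x,x')\le K^{(e)}(x,x')\le e^{\Lambda}K^{(0)}(x,x')\qquad\text{for all }x,x'. \tag{16}$$

*Proof.* We may assume $\eta>0$, since the case $\eta=0$ follows by letting $\eta\downarrow0$. Let $(Y,Y')$ be the pair in Corollary 4 when $\mu$ is the law of $Y$, and define

$$h(y)=\frac\eta\epsilon\Big(\Delta^2+\mathbb E\big(|Y-Y'|^2\,\big|\,Y=y\big)\Big).$$

By (1) and Jensen's inequality,

$$w(x,x')\,\omega_\mu(y)\ \ge\ A_y(x,x')\ \ge\ w(x,x')\,\omega_\mu(y)\,\mathbb E\big(e^{-\eta(\Delta^2+|Y-Y'|^2)/\epsilon}\,\big|\,Y=y\big)\ \ge\ w(x,x')\,\omega_\mu(y)\,e^{-h(y)}.$$

Thus $q_y=k_y/K^{(0)}$ satisfies

$$q_y(x,x')\le e^{h(y)}q_y(x,x'')\qquad\text{for all }x,x',x''. \tag{17}$$

The function $q_y(x,\cdot)$ has mean one under $K^{(0)}(x,x')\,d\pi_x(x')$. By Lemma 1,

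$$e^{-h(y)}\le q_y\le e^{h(y)},\qquad\mathrm{TV}_x(k_y)\le\tanh(h(y)/4). \tag{18}$$

Put $\nu=\lambda_*/\eta$. The conditional Jensen inequality and (15) give

$$\mathbb E\,e^{\nu h(Y)}\le e^{\nu\Lambda}. \tag{19}$$

It follows that $\mathbb Eh(Y)\le\Lambda$ and $\mathbb Ee^{-h(Y)}\ge e^{-\Lambda}$, and that $\mathbb Ee^{h(Y)}\le e^\Lambda$ when $\nu\ge1$. The theorem follows by averaging (18) over $y$, using the convexity of $\mathrm{TV}_x$ and the concavity of $\tanh$ on $[0,\infty)$. $\square$

In particular, $K^{(e)}\to K^{(0)}$ uniformly whenever $\eta p\to0$. The bound does not involve the diameter of $\mathcal Y$ or any regularity of the law of $Y$.

### 4.3 The attainable effective kernels

**Theorem 6.** *Fix $\tau>0$. The following are equivalent for a function $Q$ on $\mathcal X\times\mathcal X$.*

*(a) There are independent sensors of dimension $p$ and distortion $\tau/p$, with values in metric spaces, whose effective kernels converge uniformly to $Q$ as $p\to\infty$.*

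*(b) $Q\in\mathcal K$ and $H(Q)\le\kappa\tau$.*

*Proof.* Assume (a), and use the notation of the preceding proof. We have $\Lambda\to\kappa\tau$ and $\nu\to\infty$. The limit $Q$ is continuous and Markov, and it is positive by (16). Fix $L>\kappa\tau$. By (17) and (18),

$$q_y(x,x')\le e^Lq_y(x,x'')+e^{h(y)}\mathbf 1\{h(y)>L\}.$$

For $\nu\ge1$, (19) shows that the mean of the last term is at most

$$e^L\,\mathbb Ee^{\nu(h(Y)-L)}\le e^Le^{-\nu(L-\Lambda)}\longrightarrow0.$$

Averaging over $y$ and passing to the limit gives $H(Q)\le L$. Since $L>\kappa\tau$ is arbitrary, (b) follows.

Conversely, for a continuous function $\psi$, let $Q_\psi\in\mathcal K$ be obtained by normalizing the rows of $we^{-\psi}$. If $Q$ satisfies (b), then $Q=Q_{\psi_0}$, where

$$\psi_0(x,x')=\max_{x''}\log\frac{Q(x,x'')}{K^{(0)}(x,x'')}-\log\frac{Q(x,x')}{K^{(0)}(x,x')}\in[0,\kappa\tau].$$

This continuous function is a uniform limit of Lipschitz functions $\psi\ge0$ with $\max\psi<\kappa\tau$. The map $\psi\mapsto Q_\psi$ is continuous in the uniform norm. By a diagonal argument, it suffices to attain $Q_\psi$ for one such $\psi$. Choose $\rho<\kappa$ with $\max\psi<\rho\tau$, and apply Construction 1.

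We first check that $d_{\mathcal S}$ is a metric for large $p$. It suffices to consider points $a_1,a_2$ in one piece and a point $a_3$ in the other. We have

$$d_{\mathcal S}(a_1,a_2)\le d_{\mathcal S}(a_1,a_3)+d_{\mathcal S}(a_3,a_2),$$

because the left side is Euclidean and the terms on the right are at least Euclidean. The distance in (11) depends only on $(x,x')$, with Lipschitz constant $O(1/R)$. Hence, for large $p$,

$$|d_{\mathcal S}(a_1,a_3)-d_{\mathcal S}(a_2,a_3)|\le|x_1-x_2|\le d_{\mathcal S}(a_1,a_2),$$

which gives the other two triangle inequalities. The distortion is at most

$$\frac{\epsilon\max\psi}{R^2}=\frac{\max\psi}{\rho(p-3)}\le\frac\tau p$$

for large $p$.

Next, for $y\in\Sigma$,

$$A_y(x,x')=w(x,x')\Big(\theta e^{-R^2/\epsilon}e^{-\psi(x,x')}+(1-\theta)\Omega\Big).$$

By Lemma 2, $\Omega/(\theta e^{-R^2/\epsilon})\le p^{3/2}e^{-(p-3)J(\rho)}\to0$. Therefore $k_y\to Q_\psi$ uniformly for $y\in\Sigma$. At the hub,

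$$A_0(x,x')=w(x,x')\big(\theta+O(e^{-R^2/\epsilon})\big),$$

so $k_0\to K^{(0)}$ uniformly. The hub has probability $\theta\to0$, and hence $K^{(e)}\to Q_\psi$ uniformly. $\square$

**Corollary 7.** *Suppose that $\pi_x$ has no atoms, and fix $x\in\mathcal X$ and $\tau>0$. Then*

$$\lim_{p\to\infty}\ \sup\ \mathrm{TV}_x(K^{(e)})=\tanh\frac{\kappa\tau}{4},$$

*where the supremum is over independent sensors of dimension $p$ and distortion $\tau/p$, with values in metric spaces.*

*Proof.* The upper bound follows from Theorem 5. For the lower bound, let $T=e^{\kappa\tau}$, and choose a set $E$ of mass $1/(1+\sqrt T)$ under $K^{(0)}(x,x')\,d\pi_x(x')$. Let $\psi=0$ for $x'\in E$ and $\psi=\kappa\tau$ otherwise. Reweighting by $e^{-\psi}$ raises the mass of $E$ to $\sqrt T/(1+\sqrt T)$, an increase of $\tanh(\kappa\tau/4)$. Approximate $\psi$ in $L^1(\pi_x)$ by continuous functions of $x'$ with values in $[0,\kappa\tau]$, and apply Theorem 6. $\square$

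Thus neither the constant $\kappa$ nor the function $\tanh$ in Theorem 5 can be improved.

### 4.4 Euclidean sensors and the alternating-diffusion distance

The threshold $\eta\asymp1/p$ persists when the measurements are vectors compared in the Euclidean norm.

**Theorem 8.** *Suppose that $p\,\eta_p\to\infty$ as $p\to\infty$. For every $Q\in\mathcal K$, there are independent Euclidean sensors of dimension $p$ and distortion $\eta_p$ such that $K^{(e)}\to Q$ uniformly and $\|k_Y-Q\|_\infty\to0$ in probability.*

*Proof.* The positive continuous function $Q/w$ is a uniform limit of finite sums $\sum_j\chi_j(x)\,(Q/w)(x_j,x')$, where $\{\chi_j\}$ is a fine partition of unity and $x_j$ lies in the support of $\chi_j$. Add a small positive constant to each $\chi_j$, and approximate the logarithms of all factors by polynomials. This shows that $Q/w$ is a uniform limit of functions

$$G(x,x')=\sum_{j=1}^Me^{\alpha_j(x)+\beta_j(x')}$$

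with polynomial $\alpha_j,\beta_j$.

Let $Q^G$ be the row normalization of $wG$. By a diagonal argument, it suffices to attain $Q^G$, for fixed $G$, with distortion $O(1/p)$. Subtracting one constant from all the polynomials does not change $Q^G$, so we may assume that they are nonpositive on $\mathcal X$. Apply Construction 2. The implicit constants below do not depend on $p$ or on the points.

Write $g(a)=a+\xi(a)$, so that $|\xi|=O(1/R)$. Call $\mathcal X\times\Sigma$ and the sets $\mathcal X\times\{y_j\}$ the pieces.

- If $a,a'$ lie in the same piece, then $\xi(a)-\xi(a')$ is orthogonal to $a-a'$ and has norm $O(|x-x'|/R)$.
- If they lie in different pieces, then $|a-a'|\ge R/2$. Moreover, $\langle a-a',\xi(a)-\xi(a')\rangle\ge0$, because the polynomials are nonpositive.

In both cases, (1) holds with $\eta=O(R^{-2})=O(1/p)$.

For $y\in\Sigma$, (12) gives

$$|g(x,y)-g(x',y_j)|^2=|x-x'|^2+\tfrac54R^2-\epsilon\big(\alpha_j(x)+\beta_j(x')\big)+O(1/p).$$

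Consequently,

$$A_y(x,x')=w(x,x')\Big(\frac\theta M\,e^{-5R^2/(4\epsilon)}\,G(x,x')\big(1+O(1/p)\big)+O(\Omega)\Big).$$

By Lemma 2 in dimension $p-M$,

$$e^{5R^2/(4\epsilon)}\,\Omega\le\sqrt p\,\exp\Big(-(p-M-3)\big(\tfrac12\log\tfrac43-\tfrac1{12}\big)\Big).$$

This is exponentially small, since $\frac12\log\frac43>\frac1{12}$. Hence $k_y\to Q^G$ uniformly for $y\in\Sigma$. At a hub,

$$A_{y_j}(x,x')=w(x,x')\Big(\frac\theta M\big(1+O(1/p)\big)+O\big(e^{-R^2/(4\epsilon)}\big)\Big),$$

so $k_{y_j}\to K^{(0)}$ uniformly. The hubs have total probability $\theta\to0$, and both claims follow. $\square$

**Corollary 9.** *Let Sensor 2 be perfect, and let Sensor 1 be independent, of dimension $p\to\infty$ and distortion $\eta_p$. Fix $m\ge1$, and evaluate $d_{2m}$ at two independent samples $(X,Y)$ and $(\tilde X,\tilde Y)$. The following limits hold in probability.*

*(a) If $p\eta_p\to0$, then $d_{2m}-d^{(0)}_{2m}(X,\tilde X)\to0$ for every choice of Sensor 1.*

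*(b) If $p\eta_p\to\infty$, then for each $Q\in\mathcal K$ there are Euclidean sensors with $d_{2m}-d^Q_{2m}(X,\tilde X)\to0$. For $Q\equiv1$, this means that $d_{2m}\to0$.*

*(c) If $p\eta_p\to\infty$, there are Euclidean sensors in which $Y$ has a component $V$ with law $\pi_x$, and $d_2-d_2^{(0)}(V,\tilde V)\to0$.*

*Proof.* The expression (8) is continuous in $(k_y,K^{(e)})$ in the uniform norm. Part (a) follows from (16), (18) and $\mathbb Eh(Y)\le\Lambda\to0$. Part (b) follows from Theorem 8.

For (c), let $V$ be an independent copy of $X$. Apply Theorem 8 with $(X,V)$ as the common variable, with a sensor-specific variable $U$ of dimension $p-\ell$, and with

$$Q\big((x,v),(x',v')\big)=K^{(0)}(v,x').$$

Now regard $X$ as the common variable and $Y=(V,U)$ as sensor-specific. Integrating over $v'$ shows that $\sup_{x,x'}|k_Y(x,x')-K^{(0)}(V,x')|\to0$ in probability. Apply (8) with $m=1$. $\square$

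In part (c), the two-step distance reproduces the single-sensor geometry of a variable that is independent of everything Sensor 2 measures.

### 4.5 Isometric sensors with dependent variables

We now take $\eta=0$ and allow $Y$ to depend on $X$, as in the general model of [3]. An *effective step* is a pair $(X,X')$ with law $K^{(e)}(x,x')\,d\pi_x(x)\,d\pi_x(x')$. As $\epsilon\to0$, the steps of the standard kernel shrink to zero. The next theorem shows that effective steps need not shrink unless $p\epsilon$ is small.

**Theorem 10.** *For every isometric sensor of dimension $p$, every $r>0$ and every $\lambda\in[0,1)$,*

$$\Pr(|X-X'|\ge r)\le(4/3)^{p/2}\,B(\lambda)^\ell\,e^{-\lambda r^2/\epsilon}. \tag{20}$$

*Fix $c>0$, let $p\to\infty$ with $\epsilon=c/p$, and put $r_*=\sqrt{\frac c2\log\frac43}$.*

*(a) Every weak limit of laws of effective steps of isometric sensors is concentrated on $\{|x-x'|\le r_*\}$.*

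*(b) Every probability measure on $\mathcal X\times\mathcal X$ that has first marginal $\pi_x$ and is concentrated on $\{|x-x'|<r_*\}$ is such a limit, with $g(x,y)=(x,y)$.*

*Proof.* Apply Corollary 4 to the law of $(X,Y)$, with exponent $\lambda$ on the coordinates of $X$ and exponent $0$ on those of $Y$. Markov's inequality gives (20). When $\epsilon=c/p$, we have $(4/3)^{p/2}=e^{r_*^2/\epsilon}$. For $r>r_*$, choose $\lambda<1$ with $\lambda r^2>r_*^2$. The bound then tends to zero, which proves (a).

For (b), let $(X,X'')$ have the prescribed law, and fix $\delta>0$. Choose $r<r_*$ with $\Pr(|X-X''|>r)\le\delta$, and then choose $0<\delta'\le\delta$ with $r+2\delta'<r_*$. Let $x_1,\dots,x_M$ be a $\delta'$-net in $\mathcal X$. Let $\mathcal B_j$ be the closed ball of radius $\delta'$ about $x_j$, which has positive $\pi_x$-measure.

Let $I$ be the index of a net point nearest to $X''$ if $|X-X''|\le r$, and of one nearest to $X$ otherwise. Then $|X-x_I|\le r+\delta'$.

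Take $\Sigma$ as in Lemma 2 with $\rho=1/3$. Choose $z_1,\dots,z_M\in\mathbb R^p$ so that the clusters $\{z_j\}\cup(z_j+\Sigma)$ are at distance at least $R+r_*$ from one another. Given $(X,X'')$, let $Y=z_j$ with probability $\mathbf 1\{X\in\mathcal B_j\}/(Mp)$ for each $j$. With the remaining probability, which is at least $1-1/p$, let $Y$ be uniform on $z_I+\Sigma$.

Consider a starting point $(x,y)$ with $y\in z_j+\Sigma$ and $|x-x_j|\le r+\delta'$. The set $\mathcal B_j\times\{z_j\}$ contributes to $\omega(x,y)$ at least

$$\frac{\pi_x(\mathcal B_j)}{Mp}\,e^{-(R^2+(r+2\delta')^2)/\epsilon}. \tag{21}$$

The set $\mathcal X\times(z_j+\Sigma)$ contributes at most

$$\Omega\le(4/3)^{3/2}\sqrt p\;e^{-(R^2+r_*^2)/\epsilon},$$

and the other clusters together contribute at most $e^{-(R^2+r_*^2)/\epsilon}$. Both are exponentially smaller than (21).

Therefore $X'\in\mathcal B_I$ with probability tending to one, and

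$$\Pr(|X'-X''|>2\delta)\le\delta+o(1).$$

A diagonal argument with $\delta\to0$ completes the proof. $\square$

## 5 Variants used in implementation

Implementations often replace (6) with a density normalization [2] or a doubly stochastic normalization [7], or decrease the bandwidth. The following examples show that these changes do not restore the standard kernel in general. In each example, a transitive group preserves the distances and the law of $(X,Y)$. Hence $\omega$ is constant, and all these normalizations coincide.

**Proposition 11.** *For the sensor (2), with $\tau$ and $\epsilon$ fixed and $p\to\infty$, the effective kernel converges uniformly to the standard kernel of bandwidth $\epsilon/t_0$, where $t_0\in(0,1)$ solves*

$$\frac{t_0}{1-t_0^2}=\frac4{\tau\epsilon}.$$

*This limit tends to the constant kernel as $\tau\to\infty$.*

*Proof.* With $t=\langle y,y'\rangle/R^2$, the squared distance (3) equals $2(R^2+1)(1-t)+2-2t\langle x,x'\rangle$. Thus $K^{(e)}(x,x')$ is proportional to

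$$\int_{-1}^1e^{2t\langle x,x'\rangle/\epsilon}\;e^{2t(R^2+1)/\epsilon}(1-t^2)^{(p-3)/2}\,dt .$$

By Laplace's method, the probability measure defined by the last two factors concentrates at the maximizer of the strictly concave function $4t/(\tau\epsilon)+\frac12\log(1-t^2)$, which is $t_0$. The first factor is Lipschitz in $t$, uniformly in $x,x'$. The kernel therefore converges uniformly to a multiple of $e^{-t_0|x-x'|^2/\epsilon}$. Finally, $t_0<4/(\tau\epsilon)$. $\square$

The last example is a single, non-Euclidean sensor that does not depend on the bandwidth.

**Proposition 12.** *Fix $p\ge2$ and $\eta>0$. Let $X=(X_1,X_2)$ be uniform on a product of two unit circles, and let $Y$ be independent and uniform on the unit sphere in $\mathbb R^p$. Consider the identity sensor with the metric*

$$d_{\mathcal S}^2=|x_1-x_1'|^2+|y-y'|^2+\max\big(|x_2-x_2'|^2,\ \eta|y-y'|^2\big).$$

*It has distortion $\eta$, and its effective step satisfies*

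$$\lim_{\epsilon\to0}\frac{\mathbb E|X_2-X_2'|^2}{\mathbb E|X_1-X_1'|^2}\ge\frac{\eta(p-1)}{3(1+\eta)}.$$

*For the standard kernel of any bandwidth, this ratio is one.*

*Proof.* The function $d_{\mathcal S}$ is the Euclidean combination of three pseudometrics and satisfies (1), so it is a metric. Use normal coordinates at the starting point, divided by $\sqrt\epsilon$. Chordal and geodesic distances are comparable, so dominated convergence applies. The step converges, together with its second moments, to the law on $\mathbb R\times\mathbb R\times\mathbb R^{p-1}$ with density proportional to

$$\exp\big(-u_1^2-(1+\eta)|z|^2-(u_2^2-\eta|z|^2)_+\big).$$

Here $\mathbb Eu_1^2=1/2$. Given $z$, the density of $u_2$ is constant on $\{u_2^2\le\eta|z|^2\}$, so $\mathbb E(u_2^2\mid z)\ge\eta|z|^2/3$. The density of $z$ is $e^{-(1+\eta)|z|^2}$ times an increasing function of $|z|$, so $\mathbb E|z|^2\ge(p-1)/(2(1+\eta))$. These bounds give the inequality. The claim about the standard kernel follows by symmetry. $\square$

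## 6 Conclusions

We have compared the effective kernel of alternating-diffusion with the kernel of the common variable alone. For independent sensors at a fixed bandwidth, the two agree in the limit when $\eta p\to0$. When $p\to\infty$ and $\eta p\to\infty$, every positive continuous Markov kernel can arise. At the threshold, the uniform limits for sensors with values in metric spaces form exactly a Hilbert ball of radius $\kappa\eta p$.

These are worst-case results about the operators obtained with infinitely many samples, and they do not bound what other algorithms can recover. For Euclidean sensors we have determined the order of the threshold, but not the exact set of limits at the threshold.
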